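# A SHORT PROOF OF THE NULL LIMIT OF THE CONDITIONAL MARGINAL TEST FOR HIGH DIMENSIONAL QUANTILE REGRESSION

Claude

*Autonomous unpublished manuscript*

*Abstract:* The conditional maximum-score test of Tang, Wang, Wang and Pan (2022) is calibrated by an extreme value limit. We give a short proof of this limit for their statistic, defined with the true density weights. The main step is a single Lindeberg replacement of the dependent scores by independent normal variables. No chaining, inclusion–exclusion or Gaussian approximation theorem is needed, and the dimension may grow slightly faster than before, with $\log d=o(n^{1/4})$. We make explicit two design requirements absent from the original statement: a second-moment condition on the protected covariates, and residual variances bounded away from zero. Examples show that the statement is false if either is deleted. Estimated weights are covered under a separate rate condition.

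*Key words and phrases:* Extreme value distribution, High dimensional, Lindeberg method, Quantile regression, Score test.

## 1. Introduction

In genetic studies, the patients of most concern often lie in one tail of a clinical index. One then wishes to know whether any of a large number of markers affects a given quantile of the index, once a few protected covariates have been accounted for. Tang et al. (2022) proposed to test this with the largest of $d$ squared conditional marginal scores. Their main theorem gives a Gumbel null limit for this statistic when the markers are sub-Gaussian and weakly correlated, and $\log d=o\{n^{1/4}/(\log n)^{3/4}\}$.

As outlined in their article, the proof has two parts. The first removes the estimated nuisance parameter by a chaining argument modeled on Wang and He (2007). The second follows Cai et al. (2014), whose method applies inclusion–exclusion to the exceedances, approximates each fixed tuple of scores by a normal vector, and counts tuples according to their correlations. Zhao et al. (2025) built on the resulting limit to combine maximum- and sum-type tests under Gaussian designs.

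The second part can also be approached through a central limit theorem over rectangles, followed by a limit theorem for dependent Gaussian maxima. Chernozhukov et al. (2023, 2026) obtained nearly sharp and sharp theorems of the first kind. However, this route transfers the work to results with long proofs. Jirak and Peer (2027) developed a refined Poisson approximation for maxima, but they require polynomial dimension and a physical dependence condition across the coordinates.

In this paper, we compare the scores directly with *independent* normal variables through the function
$$
F(s)=\exp\Big\{-\kappa^3\sum_j(|s_j|-u)_+^3\Big\}. \tag{1.1}
$$
Its derivatives involve only the coordinates that exceed the level $u$. One telescoping sum therefore removes both the non-normality and the dependence, and needs only Chernoff bounds for one and two coordinates. The nuisance parameter is handled on a single grid. Beyond elementary facts, we use only two textbook maximal inequalities.

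Several ingredients are classical. The replacement method is due to Lindeberg (1922), and the correlation term in our bound has the form found by Berman (1964) for Gaussian sequences. Smooth functions of norms are standard in Banach space limit theory (Paulauskas and Račkauskas, 1989), and Chernozhukov et al. (2013, 2017) developed smoothing and localization for high-dimensional maxima. The monotonicity arguments for the nuisance parameter go back to Bickel (1975) and Jurečková (1977). To handle the projection, we use bases of maximal volume, called barycentric spanners by Awerbuch and Kleinberg (2008). Our contribution is the one-step comparison based on (1.1), together with a short reduction of the test statistic to it.

Section 2 states the conditions and results, and Section 3 comments on their scope. Complete proofs and the two counterexamples follow in the Supplementary Materials.

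## 2. Conditional maximum-score test

### 2.1 Model settings

We observe independent copies $(Y_i,\mathbf Z_i,\mathbf X_i)$, $i=1,\dots,n$, of $(Y,\mathbf Z,\mathbf X)\in\mathbb R\times\mathbb R^q\times\mathbb R^d$. The dimension $d=d_n$ and the distribution may depend on $n$. For a fixed $\tau\in(0,1)$, the model is
$$
Y_i=\mathbf Z_i^\top\boldsymbol\alpha_0+\mathbf X_i^\top\boldsymbol\beta_0+\varepsilon_i,\qquad P(\varepsilon_i<0\mid\mathbf Z_i,\mathbf X_i)=\tau,
$$
and the null hypothesis is $H_0:\boldsymbol\beta_0=\mathbf 0$. Let $f_i(\cdot)$ be the conditional density of $\varepsilon_i$. Write $f_i=f_i(0)$ and $\mathbf f=\operatorname{diag}(f_1,\dots,f_n)$.

### 2.2 Test statistic

Let $\mathbb Z=(\mathbf Z_1,\dots,\mathbf Z_n)^\top$ and $\mathbb X_j=(X_{1j},\dots,X_{nj})^\top$. Denote by $\Pi$ the orthogonal projection onto the column space of $\mathbf f\mathbb Z$, and put
$$
\mathbb X_j^*=(\mathbf I-\Pi)\mathbb X_j=(X^*_{1j},\dots,X^*_{nj})^\top .
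$$
With $\psi_\tau(t)=\tau-I(t<0)$ and $\rho_\tau(t)=t\psi_\tau(t)$, let $\widehat{\boldsymbol\alpha}$ be any minimizer of $\sum_i\rho_\tau(Y_i-\mathbf Z_i^\top\boldsymbol\alpha)$. Let $\psi,\widehat\psi\in\mathbb R^n$ have entries $\psi_\tau(\varepsilon_i)$ and $\psi_\tau(Y_i-\mathbf Z_i^\top\widehat{\boldsymbol\alpha})$, respectively. The statistic in equation (2.5) of Tang et al. (2022) is
$$
T_{n,1}(\tau)=\max_{1\le j\le d}S_j^2,\qquad S_j=\frac{\mathbb X_j^{*\top}\widehat\psi}{\{\tau(1-\tau)\}^{1/2}\|\mathbb X_j^*\|},
$$
where $0/0=0$. Replacing $\mathbf f$ by the identity gives their statistic $T_{n,2}(\tau)$.

### 2.3 Asymptotic properties under the null

As in Tang et al. (2022), let $\mathbf R=(r_{jl})$ be the correlation matrix of $(X_{11}^*,\dots,X_{1d}^*)^\top$. All constants below are positive and independent of $n$.

**A0.** (i) $\|\mathbf Z\|^2$ is uniformly integrable over $n$, and $\lambda_{\min}\{E(\mathbf Z\mathbf Z^\top)\}\ge c_0$; (ii) $\operatorname{var}(X_{1j}^*)\ge c_0\operatorname{var}(X_j)>0$ for every $j$.

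**A1.** (i) $q$ is fixed; (ii) $\log d=o(n^{1/4})$; (iii) $EX_j=0$ and $E\exp\{C_1X_j^2/\operatorname{var}(X_j)\}\le C_2$ for every $j$.

**A2.** (i) $\lambda_{\max}(\mathbf R)\le C_3$; (ii) $\max_{j\ne l}|r_{jl}|\le r_0<1$.

**A3.** Uniformly in $i$, $n$ and the covariates, $f_i(\cdot)$ and $|f_i'(\cdot)|$ are bounded, and $f_i(0)$ is bounded away from zero.

Conditions A1–A3 are implied by the conditions with the same labels in Tang et al. (2022). Their bound on $\sum_lr_{jl}^2$ follows from A2 (i), since this sum is at most $C_3^2$. Their condition A4 serves to estimate $\mathbf f$ and is not needed for Theorem 1.

Condition A0 is not in their list, which places no restriction on the distribution of $\mathbf Z$. When that distribution does not change with $n$, part (i) asks only for finite second moments and no redundant covariate. Part (ii) says that no marker is almost collinear with the weighted protected covariates. Section S4 shows that the theorem is false if either part is deleted, even under all the original conditions.

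**Theorem 1.** *Under $H_0$ and conditions A0–A3, for every $x\in\mathbb R$,*
$$
P\{T_{n,1}(\tau)-2\log d+\log\log d\le x\}\to\Lambda(x):=\exp(-\pi^{-1/2}e^{-x/2})
$$
*as $n,d\to\infty$.*

The proof uses three lemmas. Lemma S.1 replaces $\widehat\psi$ by $\psi$. Lemma S.2 replaces the projected columns by columns with independent entries. Lemma S.3 then gives the limit by means of (1.1).

The two statistics coincide when the errors are homoscedastic, which gives the next result.

**Corollary 1.** *If, in addition, $f_i(\cdot)$ does not depend on the covariates, then $T_{n,2}(\tau)$ has the limit in Theorem 1.*

### 2.4 Estimated weights

Let $\mathbf B_i=(\mathbf Z_i^\top,\mathbf X_i^\top)^\top$. If the conditional quantiles are linear in $\mathbf B_i$ at all levels near $\tau$, as in condition A4 of Tang et al. (2022), then so is their derivative $1/f_i$. The quotient estimator used by those authors also makes $1/\widehat f_i$ linear in $\mathbf B_i$. The following result allows such weights to be estimated from the same sample.

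**Proposition 1.** *In the setting of Theorem 1, suppose that $1/f_i=\mathbf B_i^\top\boldsymbol\eta_0$ and $1/\widehat f_i=\mathbf B_i^\top\widehat{\boldsymbol\eta}$, where for some $c_1>0$,*
$$
\delta_n:=\|\widehat{\boldsymbol\eta}-\boldsymbol\eta_0\|_1\max_i\|\mathbf B_i\|_\infty=O_p(n^{-c_1}/\log d). \tag{2.1}
$$
*Then replacing $f_i$ by $\widehat f_i$ changes $T_{n,1}(\tau)$ by $o_p(1)$.*

## 3. Discussion

The proof never evaluates a tail probability of the scores. Upper bounds suffice, and the constant $\pi^{-1/2}$ comes from the independent normal variables alone. The estimation of $\boldsymbol\alpha_0$ and the Lindeberg replacement both lead to the requirement $\log d=o(n^{1/4})$.

Tang et al. (2022) also assert that the effect of their penalized estimator of $\mathbf f$ is negligible. Proposition 1 proves this when (2.1) holds. Whether it holds depends on the bandwidth, the penalty and the dimension, and we do not claim that it follows from their conditions A1–A4.

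## Supplementary Materials

### S1. Three lemmas

In Sections S1–S3, we assume $H_0$ and A0–A3. By scale invariance, we take $\operatorname{var}(X_j)=1$. Put $L=\log d$ and $\ell=\log(nd)$, so that $\ell^4=o(n)$. The letters $c$ and $C$ denote positive constants that may change from line to line. "Sub-Gaussian" always refers to constants uniform in $n$ and $j$.

Let $(\xi_{ik})_{k\le N}$, $i=1,\dots,n$, be independent random vectors with $N\ge2$, and let $\Xi=\max_k|\sum_i(\xi_{ik}-E\xi_{ik})|$. The maximal inequalities of Nemirovski and Bernstein (Bühlmann and van de Geer, 2011, Chapter 14) state that
$$
E\Xi^2\le C\log N\;E\max_k\sum_i\xi_{ik}^2, \tag{S.1}
$$
$$
E\Xi\le C\Big(\log N\max_k\sum_iE\xi_{ik}^2\Big)^{1/2}+CK\log N\quad\text{if all }|\xi_{ik}|\le K. \tag{S.2}
$$

Condition A0 (i) gives $\max_i\|\mathbf Z_i\|=o_p(\sqrt n)$. It also gives $P(\Omega^c)=O(1/n)$ for the event $\Omega=\{\lambda_{\min}(\mathbb Z^\top\mathbb Z)\ge c_0n/4\}$. To see this, apply Chebyshev's inequality to $\sum_i\mathbf Z_i\mathbf Z_i^\top I(\|\mathbf Z_i\|\le K)$ for a large constant $K$.

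**Lemma S.1.** *Let $a_1,\dots,a_N\in\mathbb R^n$ be functions of the covariates, where $N=N_n\ge2$ is nonrandom. Put*
$$
b=\max_k\big(\|a_k\|/N+\|a_k\|_4\sqrt{\log N}+\|a_k\|_\infty\log N\big).
$$
*Then*

(a) $\max_k|a_k^\top\widehat\psi|=O_p(\sqrt{\log N})\max_k\|a_k\|$;

(b) $\max_k|a_k^\top(\widehat\psi-\psi)|=O_p(1)\,(b+\max_k\|\Pi a_k\|)$.

*Proof.* Condition on the covariates, assume that $\Omega$ holds, and rescale so that $\max_k\|a_k\|=1$. The rows $z_i^\top$ of $\mathbf z=\mathbb Z(\mathbb Z^\top\mathbb Z)^{-1/2}$ satisfy $\sum_i\|z_i\|^2=q$ and $\max_i\|z_i\|=o_p(1)$. Write $\mathbb Z(\widehat{\boldsymbol\alpha}-\boldsymbol\alpha_0)=\mathbf z\widehat v$ and
$$
D_k(t)=\sum_ia_{ki}\{I(\varepsilon_i<t_i)-I(\varepsilon_i<0)\},\qquad t\in\mathbb R^n,
$$
so that $a_k^\top(\psi-\widehat\psi)=D_k(\mathbf z\widehat v)$.

Fix $M\ge1$, and take a $1/N$-net of the ball $\|v\|\le M$ with at most $(3MN)^q$ points. If $v'$ is the net point nearest to $v$, monotonicity of each summand gives
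$$
D_k(t^-)\le D_k(\mathbf zv)\le D_k(t^+),\qquad t_i^\pm=z_i^\top v'\pm\operatorname{sgn}(a_{ki})\|z_i\|/N .
$$
Here $\|t^\pm\|\le C$ and $\|t^\pm-\mathbf zv\|\le C/N$, with $C$ depending on $M$. By A3, for $t=t^\pm$,
$$
|ED_k(t)|\le C,\qquad |ED_k(t)-a_k^\top\mathbf f\mathbf zv|\le C(\|a_k\|_\infty+1/N).
$$
The second moments of the summands of $D_k(t)$ add up to at most $C\sum_ia_{ki}^2|t_i|\le C\|a_k\|_4^2$. There are at most $2N(3MN)^q$ bracketing sums. Applying (S.1) and (S.2) to them, we obtain, uniformly in $k$ and $\|v\|\le M$,
$$
D_k(\mathbf zv)=O_p(\sqrt{\log N}),\qquad D_k(\mathbf zv)=a_k^\top\mathbf f\mathbf zv+O_p(1)\,b. \tag{S.3}
$$
Moreover, $|a_k^\top\mathbf f\mathbf zv|\le C\|\Pi a_k\|$, and $\max_k|a_k^\top\psi|=O_p(\sqrt{\log N})$ by (S.1). Both claims thus follow once $\widehat v=O_p(1)$.

To prove this, apply (S.3) to the columns of $\mathbf z$, repeated to form a list whose length grows so slowly that $b=o_p(1)$. The subgradient $-\sum_iz_i\psi_\tau(\varepsilon_i-z_i^\top v)$ of the convex function $\sum_i\rho_\tau(\varepsilon_i-z_i^\top v)$ then equals $\mathbf z^\top\mathbf f\mathbf zv-\mathbf z^\top\psi+o_p(1)$, uniformly on $\|v\|=M$. Its inner product with $v$ is at least $cM^2-M\|\mathbf z^\top\psi\|-o_p(1)$. When this is positive, convexity puts every minimizer in the ball. Since $E\|\mathbf z^\top\psi\|^2\le q$, we get $\limsup_nP(\|\widehat v\|>M)=O(M^{-2})$. ∎

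The next lemma removes the part of a marker explained by the weighted protected covariates by subtracting an average of other markers. This preserves sub-Gaussian tails even when $\mathbf Z$ has only two moments. Blackboard letters denote columns of $n$ sample values.

**Lemma S.2.** *There are a nonrandom set $J\subset\{1,\dots,d\}$ with $d-|J|=O(L^9)$ and sub-Gaussian functions $U_j$ of $\mathbf X$, $j\in J$, such that $|U_j|\le C\sqrt\ell$ and*
$$
E\max_{j\in J}\|\mathbb X_j^*-\mathbb U_j\|^2=o(n/L^2),\qquad
\max_{j,l\in J}|E(U_jU_l)-\operatorname{cov}(X_{1j}^*,X_{1l}^*)|=o(L^{-2}).
$$

*Proof.* Every finite family in $\mathbb R^q$ contains a basis of its span in which all members have coordinates in $[-1,1]$: choose a basis of maximal volume and use Cramer's rule. Remove such a basis from the family $\gamma_j=E(f_1\mathbf Z_1X_{1j})$, and repeat on what remains, $m=\lceil L^9\rceil$ times in all. Let $J$ index the remaining vectors. Averaging their $m$ representations gives
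$$
\gamma_j=\sum_{l\notin J}w_{jl}\gamma_l\quad(j\in J),\qquad |w_{jl}|\le1/m,\qquad d-|J|\le qm,
$$
where $(w_{jl})_l$ depends linearly on $\gamma_j$.

Put $\bar X_j=\sum_lw_{jl}X_l$. Then $X_j-\bar X_j$ is centered and sub-Gaussian, and $E\{f_1\mathbf Z_1(X_{1j}-\bar X_{1j})\}=0$. Write $X_j-\bar X_j=U_j+U_j'$, where $U_j=(X_j-\bar X_j)I(|X_j-\bar X_j|\le K\sqrt\ell)$ and the constant $K$ is so large that $EU_j'^2\le1/(nd)$. Then $|EU_j|+\|E(f_1\mathbf Z_1U_{1j})\|\le Cn^{-1/2}$, and
$$
\mathbb X_j^*=(\mathbf I-\Pi)\mathbb U_j+e_j,\qquad e_j=(\mathbf I-\Pi)(\bar{\mathbb X}_j+\mathbb U_j'). \tag{S.4}
$$

The rows are exchangeable, so $\operatorname{var}(X_{1l}^*)\le n^{-1}E\|\mathbb X_l\|^2=1$. By the Cauchy–Schwarz inequality and A2 (i),
$$
n^{-1}E\|(\mathbf I-\Pi)\bar{\mathbb X}_j\|^2=\operatorname{cov}\Big(\bar X_{1j},\sum_lw_{jl}X_{1l}^*\Big)\le q\Big(C_3\sum_lw_{jl}^2\Big)^{1/2}\le Cm^{-1/2}.
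$$
By linearity, one further basis of maximal volume expresses every $\bar X_j$ through at most $q$ fixed ones, with coefficients in $[-1,1]$. Hence
$$
E\max_j\|e_j\|^2\le C(nm^{-1/2}+1)=o(n/L^4). \tag{S.5}
$$

Next, $\|\Pi\mathbb U_j\|^2$ is at most $Cn^{-1}\|\sum_if_i\mathbf Z_iU_{ij}\|^2$ on $\Omega$, and at most $Cn\ell$ on $\Omega^c$. Therefore (S.1) gives
$$
E\max_j\|\Pi\mathbb U_j\|^2\le C\ell^2=o(n/L^2). \tag{S.6}
$$
Equations (S.4)–(S.6) prove the first claim, which implies $\max_j|EX_{1j}^*|=o(1/L)$. They also give, uniformly in $j,l\in J$,
$$
E(X_{1j}^*X_{1l}^*)=n^{-1}E\{\mathbb U_j^\top\mathbb U_l-(\Pi\mathbb U_j)^\top\Pi\mathbb U_l\}+o(L^{-2})=E(U_jU_l)+o(L^{-2}).
$$
The second claim follows. ∎

**Lemma S.3.** *Let $J\subset\{1,\dots,d\}$ satisfy $|J|/d\to1$. Let $V_1,\dots,V_n\in\mathbb R^J$ be independent and identically distributed, with centered sub-Gaussian coordinates of variance one. Suppose that their covariances satisfy $\max_{j,l}|\sigma_{jl}-r_{jl}|=o(L^{-2})$. Then $W=n^{-1/2}\sum_iV_i$ satisfies, for every $x\in\mathbb R$,*
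$$
P\{\|W\|_\infty\le u(x)\}\to\Lambda(x),\qquad u(x)=(2L-\log L+x)^{1/2}.
$$

*Proof.* Write $u=u(x)$, so that $e^{-u^2/2}=e^{-x/2}\sqrt L/d$. Let $F=e^{-g}$ be the function (1.1), with $g(s)=\kappa^3\sum_j(|s_j|-u)_+^3$ and $\kappa>0$ to be chosen.

*Step 1: derivatives.* The function $F$ has locally Lipschitz second derivatives. Let primes denote derivatives at $s$ in a direction $v$, and put $A=\kappa^3\sum_j|v_j|^3I(|s_j|>u)$. By Hölder's inequality,
$$
|g'|\le3g^{2/3}A^{1/3},\qquad|g''|\le6g^{1/3}A^{2/3},\qquad|g'''|\le6A,
$$
where $g'''$ exists at all but finitely many points of each line. Thus $|F'''|\le(6+54g+27g^2)e^{-g}A\le CA$. The remainder of the second-order expansion of $F(s+v)$ about $s$ is therefore at most
$$
C\kappa^3\sum_j|v_j|^3I(|s_j|+|v_j|>u)\le C\kappa^3e^{-u^2}\sum_j|v_j|^3e^{u|v_j|}e^{u|s_j|}. \tag{S.7}
$$
Since $g^{4/3}e^{-g}$ is bounded, we also have
$$
|\partial_j\partial_lF(s)|\le C\kappa^2I(|s_j|>u,\ |s_l|>u),\qquad j\ne l. \tag{S.8}
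$$

*Step 2: replacement.* Let $G_1,\dots,G_n$ be independent standard normal vectors in $\mathbb R^J$, independent of the $V_i$. Put
$$
G=n^{-1/2}\sum_iG_i,\qquad H_i=n^{-1/2}\Big(\sum_{k<i}V_k+\sum_{k>i}G_k\Big).
$$
A centered sub-Gaussian variable $\xi$ satisfies $Ee^{t\xi}\le\exp(t^2E\xi^2/2+C|t|^3)$ for $|t|\le1$. Because $u^3/\sqrt n\to0$, it follows that for $|t|\le u$ and $j\ne l$,
$$
Ee^{u|H_{ij}|}\le Ce^{u^2/2},\qquad Ee^{t(H_{ij}\pm H_{il})}\le Ce^{t^2(1+|\sigma_{jl}|)}.
$$
Markov's inequality with $|t|=u/(1+|\sigma_{jl}|)$ yields
$$
P(|H_{ij}|>u,\ |H_{il}|>u)\le Ce^{-u^2/(1+|\sigma_{jl}|)}.
$$
Now expand each term of the telescoping sum
$$
EF(W)-EF(G)=\sum_iE\{F(H_i+V_i/\sqrt n)-F(H_i+G_i/\sqrt n)\}
$$
about $H_i$, which is independent of $(V_i,G_i)$. The linear terms have mean zero, and the diagonal quadratic terms cancel in expectation. By (S.7) and (S.8),
$$
|EF(W)-EF(G)|\le C\kappa^2\sum_{j\ne l}|\sigma_{jl}|e^{-u^2/(1+|\sigma_{jl}|)}+C\kappa^3n^{-1/2}de^{-u^2/2}. \tag{S.9}
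$$

*Step 3: size of the bound.* Since $\sum_lr_{jl}^2\le C$, at most $CdL^2$ pairs have $|r_{jl}|>1/L$. By A2 (ii), each contributes $O(d^{-1-c})$ to the sum in (S.9). For the other pairs, $|\sigma_{jl}|\le2/L$, so the exponential is at most $Ce^{-u^2}\le CL/d^2$. Also,
$$
\sum_{j\ne l}|\sigma_{jl}|\le Cd^{3/2}+o(d^2/L^2)=o(d^2/L^2).
$$
The sum in (S.9) is thus $o(1/L)$, and the whole bound is
$$
(\kappa/u)^2\,o(1)+(\kappa/u)^3\,O(L^2/\sqrt n).
$$
By A1 (ii), we can let $\kappa/u\to\infty$ so slowly that this tends to zero.

*Step 4: conclusion.* For fixed $\epsilon>0$, we have $\kappa\{u(x+\epsilon)-u(x)\}\to\infty$. Hence, uniformly in $s$,
$$
I\{\|s\|_\infty\le u(x)\}\le F(s)\le I\{\|s\|_\infty\le u(x+\epsilon)\}+o(1). \tag{S.10}
$$
By Mills' ratio, $P\{\|G\|_\infty\le u(y)\}=[1-2\Phi\{-u(y)\}]^{|J|}\to\Lambda(y)$ for every $y$. So (S.10) gives $EF(G)\to\Lambda(x)$, and then $EF(W)\to\Lambda(x)$ by Step 3. A second use of (S.10) gives
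$$
\limsup_nP\{\|W\|_\infty\le u(x)\}\le\Lambda(x)\le\liminf_nP\{\|W\|_\infty\le u(x+\epsilon)\}.
$$
This holds for all $x$ and $\epsilon>0$, and $\Lambda$ is continuous. ∎

### S2. Proof of Theorem 1

Take $J$ and $U_j$ from Lemma S.2. The omitted indices are negligible, since Lemma S.1 (a) gives $\max_{j\notin J}S_j^2=O_p(\log L)=o_p(L)$. All estimates below are uniform over $j\in J$.

By A0 (ii) and Lemma S.2, $\nu_j=(EU_j^2)^{1/2}$ is bounded away from zero. Put
$$
a_j=\frac{\mathbb U_j}{\sqrt n\,\nu_j},\qquad\Delta_j=\frac{\mathbb X_j^*-\mathbb U_j}{\sqrt n\,\nu_j}.
$$
Since $\Pi(a_j+\Delta_j)=0$, we have $\|\Pi a_j\|\le\|\Delta_j\|=o_p(1/L)$. For $k=2,4$, inequality (S.2) gives
$$
n^{-1}\sum_iU_{ij}^k-EU_j^k=O_p\big(\sqrt{L/n}+\ell^2L/n\big)=o_p(1/L).
$$
Consequently,
$$
\|a_j+\Delta_j\|=1+o_p(1/L),\qquad\|a_j\|_4=O_p(n^{-1/4}),\qquad\|a_j\|_\infty\le C\sqrt{\ell/n}.
$$
Apply Lemma S.1 (a) to the $\Delta_j$ and Lemma S.1 (b) to the $a_j$. This gives $\Delta_j^\top\widehat\psi=o_p(L^{-1/2})$ and
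$$
a_j^\top(\widehat\psi-\psi)=O_p\big(d^{-1}+n^{-1/4}\sqrt L+L\sqrt{\ell/n}+L^{-1}\big)=o_p(L^{-1/2}).
$$
Therefore
$$
S_j=\{1+o_p(1/L)\}\Big\{n^{-1/2}\sum_iV_{ij}+o_p(L^{-1/2})\Big\},\qquad V_{ij}=\frac{U_{ij}\psi_\tau(\varepsilon_i)}{\nu_j\sqrt{\tau(1-\tau)}}. \tag{S.11}
$$

Given the covariates, the bounded variable $\psi_\tau(\varepsilon_i)$ has mean zero and variance $\tau(1-\tau)$. The $V_{ij}$ are thus centered and sub-Gaussian with variance one. By Lemma S.2 and A0 (ii), their covariances are $E(U_jU_l)/(\nu_j\nu_l)=r_{jl}+o(L^{-2})$. Lemma S.3 applies, and in particular $\|W\|_\infty=O_p(\sqrt L)$. Squaring (S.11) gives $\max_{j\in J}S_j^2=\|W\|_\infty^2+o_p(1)$, which proves the theorem. ∎

### S3. Proof of Proposition 1

Let the columns of $\mathbf Q$ be an orthonormal basis of the range of $\Pi$, and let $\mathbf D=\operatorname{diag}(\widehat f_i/f_i-1)$. With probability tending to one,
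$$
D_{ii}=\sum_{k\ge1}\{-f_i\mathbf B_i^\top(\widehat{\boldsymbol\eta}-\boldsymbol\eta_0)\}^k,
$$
and the estimated projection is
$$
\widehat\Pi=(\mathbf I+\mathbf D)\mathbf Q\{\mathbf Q^\top(\mathbf I+\mathbf D)^2\mathbf Q\}^{-1}\mathbf Q^\top(\mathbf I+\mathbf D).
$$
Hence $\|\widehat\Pi-\Pi\|=O_p(\delta_n)=o_p(1/L)$. Since $\|\mathbf Q^\top\widehat\psi\|=O_p(1)$ by Lemma S.1 (a), we also have $\|(\widehat\Pi-\Pi)\widehat\psi\|=O_p(\delta_n+\|\mathbf Q^\top\mathbf D\widehat\psi\|)$.

The $k$th term of the series is a linear combination of the $(q+d)^k$ monomials $f_i^kB_{ij_1}\cdots B_{ij_k}/\max_h\|\mathbf B_h\|_\infty^k$. These are bounded functions of the covariates, and the absolute values of the coefficients add up to $\delta_n^k$. For fixed $k$, Lemma S.1 (a) bounds the contribution of this term to $\|\mathbf Q^\top\mathbf D\widehat\psi\|$ by $O_p(\delta_n^k\sqrt L)$. The terms with $k>1/c_1$ together contribute $O_p(\sqrt n\,\delta_n^{1/c_1})=O_p(n^{-1/2})$. Thus $\|(\widehat\Pi-\Pi)\widehat\psi\|=o_p(L^{-1/2})$.

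Finally, $\|\mathbb X_j\|^2/n$, $\mathbb Z^\top\mathbf f\mathbb X_j/n$ and $\mathbb Z^\top\mathbf f^2\mathbb Z/n$ are within $o_p(1)$ of their means, uniformly in $j\le d$. This follows from (S.2) after truncating $X_j$ at $C\sqrt\ell$ and $\mathbf Z$ at a large constant; A0 (i) and the Cauchy–Schwarz inequality control the tail of $\mathbf Z$. Therefore
$$
n^{-1}\|\mathbb X_j^*\|^2=\min_{\gamma}E(X_{1j}-f_1\mathbf Z_1^\top\gamma)^2+o_p(1),
$$
and the minimum is at least $n^{-1}E\|\mathbb X_j^*\|^2\ge c_0$. Using $\widehat\Pi$ changes each numerator by $o_p(\sqrt{n/L})$ and each denominator by a factor $1+o_p(1/L)$. Since $\max_j|S_j|=O_p(\sqrt L)$, the claim follows. ∎

### S4. Discussion of condition A0

In both examples, $\tau=1/2$, $d=n$, $\mathbf Z=(1,\zeta)^\top$, and $Y=\varepsilon$ is independent of the covariates. The markers are centered and bounded, their variances are bounded away from zero, and $\mathbf R=\mathbf I$. The error density satisfies A3, and its quantile function has a uniformly bounded third derivative near $1/2$. Thus all of the conditions A1–A4 of Tang et al. (2022) hold.

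**Example 1 (only A0 (ii) fails).** Let $\zeta$ be a random sign, $\varepsilon\sim N(0,1)$, and $X_j=\zeta+\xi_j$. The $\xi_j$ are symmetric and independent of each other and of $\zeta$, with $-\log|\xi_j|$ uniform on $[0,n^5]$.

With probability $1-O(1/n)$, the values $\log|\xi_{ij}|$ within each column differ pairwise by at least $n$. Each column $(\xi_{ij})_i$ is then a multiple of a coordinate vector, up to a relative error of $ne^{-n}$ in the norm $\|\cdot\|_1$. The projection $\Pi$ averages within the two groups $\zeta=\pm1$, so $\|\mathbb X_j^*\|_1\le\{2+o_p(1)\}\|\mathbb X_j^*\|$ uniformly in $j$. Hence $T_{n,1}(1/2)\le5$ with probability tending to one, and the limit fails.

**Example 2 (only A0 (i) fails).** Let $\zeta=n^2$ with probability $1/n$, and otherwise let $\zeta$ be uniform on $[-1,1]$. Put $X_1=\operatorname{sgn}(\zeta)I(|\zeta|\le1)$, and let the other markers be independent random signs. Take
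$$
\varepsilon\sim\tfrac34N(0,1)+\tfrac18N(n^3,1)+\tfrac18N(-n^3,1).
$$

Condition on the event that exactly one observation has $\zeta_i=n^2$ and that its response is within one of $n^3$. This event has probability bounded away from zero. The fitted line passes through that observation, since otherwise changing the slope would reduce the loss.

Parametrize the lines through it by their intercept $nt$. The sum of absolute residuals, less a term free of $t$ and divided by $n^2$, converges in probability to $\frac38\int_{-1}^1|t+z|\,dz$. By convexity, the fitted intercept is $o_p(n)$, and so the fitted slope is $n\{1+o_p(1)\}$. All but $o_p(n)$ observations from the first mixture component therefore have residual sign $-\operatorname{sgn}(\zeta_i)$. The observations from the other two components keep the sign of their error, apart from the interpolated one.

It follows that $\mathbb X_1^\top\widehat\psi/n\to-3/8$, while $\|\Pi\mathbb X_1\|=O_p(1)$. Hence $S_1^2/n\to9/16$ in conditional probability, and the limit fails. The bound on $\Pi\mathbb X_1$ also verifies A0 (ii) for $j=1$, and $\operatorname{var}(X_{1j}^*)\ge1-2/n$ for $j\ge2$.
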